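# On the Inverse Problem of Convex MPC and the Constrained LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which Lipschitz feedback laws of a linear discrete-time plant are optimal for a convex stage cost over an infinite, undiscounted horizon. On a compact, convex, invariant neighborhood of the origin, such a law is optimal for a positive definite, jointly convex cost if and only if its closed loop has a convex Lyapunov function. We then solve the inverse problem of the constrained linear-quadratic regulator on an invariant polytope. Here the constraints are polyhedral and inactive at the origin, and auxiliary inputs that do not act on the plant are allowed. The optimal laws are exactly the continuous piecewise affine laws that are linear near the origin and have a convex Lyapunov function. Each can be obtained with input constraints alone, or with a single slack variable. Examples show that stability does not suffice, that continuity cannot replace Lipschitz continuity, and that the cost may have to be ill-conditioned.

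## 1 Introduction

Model predictive control (MPC) of a linear plant usually imitates a convex infinite-horizon problem, whose tail is replaced by terminal ingredients. Mulagaleti et al. (2026) construct such ingredients from polytopic tubes. Their controller solves a quadratic program (QP), has a convex Lyapunov function, and reduces to the linear-quadratic regulator (LQR) near the origin. In their reactor study, the local gain is designed first and the weights are recovered by inverse optimality. This suggests asking whether the entire nonlinear law could be prescribed in the same way. Which feedback laws can convex optimal control produce?

For linear laws, the question goes back to Kalman (1964). If cross terms are allowed, every stabilizing gain is optimal for a positive definite quadratic cost. This underlies controller matching in MPC; see Di Cairano and Bemporad (2010) and Zanon and Bemporad (2022). Inverse optimality of nonlinear and receding-horizon laws is studied by Moylan and Anderson (1973), Freeman and Kokotović (1996), and Magni and Sepulchre (1997). The costs obtained there need not be convex.

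Convexity is retained in inverse parametric programming. Every continuous map on a compact convex set solves a parametric convex program (Baes et al., 2008). Every continuous piecewise affine (PWA) map can be recovered from a parametric linear or quadratic program (Hempel et al., 2015; Nguyen et al., 2017), and Löfberg (2026) realizes PWA dynamics by MPC with horizon one. These constructions do not require one stage cost to account for the whole future of the closed loop.

The closest results come from economic dynamics. Following Boldrin and Montrucchio (1986), Mitra and Sorger (1999) show that every Lipschitz policy is optimal for a convex problem with sufficiently strong discounting. They also characterize pairs of a policy and a value function by an inequality between Bregman distances. We use this inequality. Our task is to decide, from the law alone, when it has a solution without discounting, and when a linear-quadratic problem realizes the law. We are not aware of earlier answers to these two questions.

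*Contributions:* For a law defined on a compact, convex, invariant neighborhood of the origin, we prove the following.

1. A Lipschitz law is optimal for a positive definite convex stage cost if and only if it has a convex Lyapunov function; see Theorem 1.
2. On a polytope, the constrained LQR laws of Definition 3 are exactly the PWA laws that are linear near the origin and have a convex Lyapunov function; see Theorem 4. Constraints on auxiliary inputs alone suffice (Theorem 2). So does one slack variable, which works for all horizons at once (Theorem 3).

Consequently, stabilizing QP-based MPC laws of the kind described above are exactly optimal for a convex infinite-horizon problem whose cost is unchanged near the origin (Corollary 1). Controller matching also extends to nonlinear laws (Corollary 2).

*Outline:* Section 2 states the inverse problem, and Section 3 derives a necessary condition. Sections 4 and 5 construct convex and piecewise quadratic stage costs. Section 6 gives the characterization of constrained LQR laws, its consequences, and a complexity bound. Section 7 examines the limits of the results.

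*Notation:* We write $\|x\|_P^2=x^\top Px$ and $a_+=\max\{a,0\}$, componentwise. PWA maps are continuous and have finitely many pieces. "Near $C$" means on a neighborhood of $C$, relative to the domain of the function. The Bregman distance of a differentiable function is
$$D_\varphi(z',z)=\varphi(z')-\varphi(z)-\nabla\varphi(z)^\top(z'-z).$$
A *ridge sum* is a function $z\mapsto\|(Gz-h)_+\|^2$. It is nonnegative, convex and piecewise quadratic, and its gradient is Lipschitz.

## 2 Inverse Optimal Control

We consider problems of the form
$$V_\infty(x_0)=\inf_{x,u}\ \sum_{t=0}^\infty L(x_t,u_t)\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^{n_u}$. Constraints are encoded by the value $L=\infty$. The plant and a feedback law $\mu$ are given, and $L$ is sought. We write
$$z=(x,u),\qquad \zeta(x)=(x,\mu(x)),\qquad f(x)=Ax+B\mu(x).$$
The following assumption is in force throughout.

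**Assumption 1.** The set $X\subset\mathbb R^{n_x}$ is compact and convex, with the origin in its interior. The law $\mu:X\to\mathbb R^{n_u}$ is continuous, $\mu(0)=0$, and $f(X)\subseteq X$.

**Definition 1.** A stage cost $L$ is *admissible* if it is convex, $L(0,0)=0$, and $L(x,u)\ge\alpha(x)$ for a continuous positive definite function $\alpha$. The law $\mu$ is *optimal* for $L$ if its closed-loop trajectory solves (1) for every $x_0\in X$, and $V_\infty$ is bounded on $X$.

If $X$ is a polytope and $L$ is admissible, boundedness follows from finiteness, because $V_\infty$ is convex.

**Definition 2.** A *convex Lyapunov function* for $\mu$ is a bounded convex function $W:X\to[0,\infty)$ such that $W(0)=0$ and $W(f(x))\le W(x)-\alpha(x)$ on $X$, for a continuous positive definite function $\alpha$.

### 2.1 Linear Quadratic Regulator

Let $\ell(x,u)=x^\top Qx+2x^\top Su+u^\top Ru$ be positive definite, with Riccati solution $P$ and LQR gain $K$. With $H=R+B^\top PB\succ0$, the Riccati equation reads
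$$\ell(x,u)=\|x\|_P^2-\|Ax+Bu\|_P^2+\|u-Kx\|_H^2. \tag{2}$$
Every stabilizing gain $K$ arises in this way (Zanon and Bemporad, 2022). Indeed, choose $P\succ0$ with $P\succ(A+BK)^\top P(A+BK)$. The right-hand side of (2) is then positive definite if $H$ is a large multiple of the identity.

### 2.2 Constrained Linear Quadratic Regulator

**Definition 3.** The law $\mu$ is a *constrained LQR law with $n_s$ auxiliary inputs* if it is optimal for
$$L(x,u)=\min_{s\in\mathbb R^{n_s}}\ \|(x,u,s)\|_M^2\quad\text{s.t.}\quad(x,u,s)\in\mathcal Z, \tag{3}$$
for some $M\succ0$ and some polyhedron $\mathcal Z$ with the origin in its interior.

This is the usual constrained LQR for the input matrix $[B\ \ 0]$. The slack variables of soft constraints are examples of auxiliary inputs.

**Motivating example.** Consider $x^+=(x_2,u)$ on $X=[-5,5]^2$, with
$$\mu(x)=5\,(1-4\|x-p\|_\infty)_+,\qquad p=(1,2).$$
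Near the origin, $\mu$ equals the LQR law $u=0$ of the cost $\|x\|^2+u^2$. A state outside the support of $\mu$ moves to $(x_2,0)$ and then to the origin. A state in the support has $x_2\ge7/4$, so its successor lies outside the support. Thus $\mu$ is PWA, locally optimal, and deadbeat in three steps. We will see that it is nevertheless not optimal for any admissible cost.

## 3 Convex Invariant Tubes

Define the hull iteration
$$X_0=X,\qquad X_{j+1}=\operatorname{convh}f(X_j). \tag{4}$$
These sets are compact and convex, and induction gives
$$0\in X_{j+1}\subseteq X_j,\qquad f(X_j)\subseteq X_{j+1}. \tag{5}$$
They are polytopes if $X$ is a polytope and $\mu$ is PWA. The decisive condition is
$$\bigcap_{j\ge0}X_j=\{0\}. \tag{6}$$

**Lemma 1.** *The following statements hold.*

1. *If $\mu$ is optimal for an admissible cost, then $V_\infty$ is a convex Lyapunov function.*
2. *If $\mu$ has a convex Lyapunov function, then (6) holds.*
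3. *If (6) holds, then every neighborhood of the origin contains some $X_k$, and the closed loop is asymptotically stable on $X$.*

*Proof.* The function $V_\infty$ is convex, vanishes at the origin, and satisfies $V_\infty(x)=L(\zeta(x))+V_\infty(f(x))$ on $X$. This proves the first statement.

For the second, let $m_j=\sup_{X_j}W$. By convexity, $m_{j+1}=\sup_{X_j}W\circ f$. Suppose that $m_j\downarrow m>0$. Since $W$ is continuous at the interior point $0$, we have $W\le m/2$ on an open ball around it. On the rest of $X$, we have $\alpha\ge\epsilon>0$. Hence $m_{j+1}\le\max\{m/2,\,m_j-\epsilon\}$ for all $j$, which is impossible. Thus $m_j\to0$, and $\alpha\le W$ gives (6).

The first part of the third statement follows from compactness. Since $f^t(X)\subseteq X_t$, trajectories converge uniformly to the origin. Together with the continuity of each iterate $f^t$ at the origin, this gives stability. ∎

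The constructions below use the following separation property.

**Lemma 2.** *Let $C\subseteq X$ be nonempty, compact and convex, let $O\supseteq C$ be open in $X$, and let $a<b$. There is a maximum $\sigma=\max_i\sigma_i$ of finitely many affine functions with $\sigma<a$ on $C$ and $\sigma>b$ on $X\setminus O$.*

*Proof.* For each $x\in X\setminus O$, some affine function is below $a$ on $C$ and above $b$ near $x$. By compactness, finitely many of these suffice. If $O=X$, take a constant. ∎

**Motivating example (continued).** We have $f(p)=(2,5)$ and $f^2(p)=(5,0)$. Hence
$$p=\tfrac25f(p)+\tfrac1{25}f^2(p)+\tfrac{14}{25}\cdot0,$$
so $p$ lies in the convex hull of its own future. A convex Lyapunov function would satisfy $0<W(p)\le\frac{11}{25}W(p)$. By Lemma 1, $\mu$ is not optimal for any admissible cost.

## 4 Convex Stage Costs

For a function $V$ of the state, put $\delta V(x,u)=V(x)-V(Ax+Bu)$. We say that a convex function $L$ *matches* a differentiable function $\Delta$ if
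$$L(\zeta(x))=\Delta(\zeta(x))\quad\text{and}\quad\nabla\Delta(\zeta(x))\in\partial L(\zeta(x))\qquad\text{for all }x\in X.$$
Matching is preserved under sums. The next proposition is the standard costate argument.

**Proposition 1.** *Let (6) hold, and let $V:\mathbb R^{n_x}\to\mathbb R$ be convex and continuously differentiable, with $V(0)=0$. Let $L$ be finite, strictly convex and positive definite, and let it match $\delta V$. Then, for every $x_0\in X$, the closed-loop trajectory is the unique solution of (1), and $V_\infty(x_0)=V(x_0)$. It is also the unique solution for every finite horizon with terminal cost $V$.*

*Proof.* Let $x_t^\star=f^t(x_0)$, and let $(x_t,u_t)$ be any trajectory from $x_0$. The subgradient inequality at $\zeta(x_t^\star)$ gives
$$L(x_t,u_t)\ge b_t-b_{t+1},\qquad b_t=V(x_t^\star)+\nabla V(x_t^\star)^\top(x_t-x_t^\star),$$
with equality along the closed loop. Therefore $\sum_{t<N}L(x_t,u_t)\ge V(x_0)-b_N$. Since $V(x_N)\ge b_N$, the closed loop is optimal for finite horizons. A trajectory of finite infinite-horizon cost has $x_N\to0$. As also $x_N^\star\to0$, we get $b_N\to0$, which proves optimality in (1). Uniqueness follows from strict convexity. ∎

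**Theorem 1.** *Let Assumption 1 hold, and let $\mu$ be locally Lipschitz on $X\setminus\{0\}$. The following statements are equivalent.*

1. *The law $\mu$ is optimal for an admissible stage cost.*
2. *The law $\mu$ has a convex Lyapunov function.*
3. *Condition (6) holds.*
4. *The law $\mu$ is the unique optimal law on $X$ for a finite, strictly convex, positive definite stage cost.*

*Proof.* Lemma 1 gives $1\Rightarrow2\Rightarrow3$. A cost as in statement 4 is admissible, with $\alpha(x)=\min_uL(x,u)$. It remains to prove $3\Rightarrow4$.

*Part I (Domination):* Let $C\subseteq X$ be compact and convex, with $0\in C$. Let $\varphi(z)\ge0$ have a locally Lipschitz gradient, and let $\varphi\circ\zeta$ vanish on a relatively open set $O\supseteq C$. We claim that there is a ridge sum $v$, vanishing near $C$, such that
$$D_v(x',x)\ge D_\varphi(\zeta(x'),\zeta(x))\qquad\text{for all }x,x'\in X. \tag{7}$$

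The gradient of $\varphi$ vanishes wherever $\varphi$ does. Hence the right-hand side is zero if $x,x'\in O$. Otherwise, one of the two points lies in the compact set $X\setminus O$, which excludes the origin. By the Lipschitz assumptions, the right-hand side is then at most $\gamma\|x'-x\|^2$ for a fixed $\gamma$.

Use Lemma 2 to choose $\sigma<-1$ on $C$ and $\sigma>2$ on $X\setminus O$. Choose $\eta>0$ with $\eta\|x\|_\infty\le1$ on $X$, and set
$$v(x)=c\sum_i\sum_{l=1}^{n_x}\Big[(\sigma_i(x)+\eta x_l)_+^2+(\sigma_i(x)-\eta x_l)_+^2\Big].$$
This ridge sum vanishes near $C$. Put $g(t)=v(x+t(x'-x))$. At almost every $t\in[0,1]$ at which $\sigma>1$, we have $g''(t)\ge4c\eta^2\|x'-x\|^2$.

Suppose that an endpoint of the segment lies outside $O$. Since $\sigma$ is Lipschitz and $X$ is bounded, $\sigma>1$ on a parameter interval of length $\theta$ adjacent to that endpoint, where $\theta>0$ does not depend on $x,x'$. Thus
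$$D_v(x',x)=\int_0^1(1-t)g''(t)\,dt\ge2c\eta^2\theta^2\|x'-x\|^2,$$
and (7) holds for large $c$.

*Part II (Propagation Along the Tube):* Let $\varphi\ge0$ have a locally Lipschitz gradient and vanish near the origin. By Lemma 1, $\varphi\circ\zeta$ vanishes near some $X_k$ with $k\ge1$. Part I gives a ridge sum $v_k$ that vanishes near $X_k$ and satisfies (7).

Suppose that $v_{j+1}$ vanishes near $X_{j+1}$. By (5), $v_{j+1}\circ f$ vanishes near $X_j$. Applying Part I to $z\mapsto v_{j+1}(Ax+Bu)$ gives $v_j$, vanishing near $X_j$, with
$$D_{v_j}(x',x)\ge D_{v_{j+1}}(f(x'),f(x)).$$
We stop at $v_1$, which vanishes near $f(X)$. Adding these inequalities shows that $V=v_1+\dots+v_k$ satisfies
$$D_V(x',x)-D_V(f(x'),f(x))\ge D_\varphi(\zeta(x'),\zeta(x))\qquad\text{for all }x,x'\in X. \tag{8}$$

*Part III (Strict Convexity):* Apply Part II to $\varphi_i(z)=(\|z\|^2-1/i)_+^2$ for $i=1,2,\dots$, and call the results $V_i$. Choose $\epsilon_i>0$ so small that
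$$\varphi=\sum_i\epsilon_i\varphi_i,\qquad V=\sum_i\epsilon_iV_i$$
converge locally uniformly, together with their gradients. This is possible because each term has polynomial growth of degree at most four.

Inequality (8) is linear in $(V,\varphi)$, so it holds for the sums. Both sums are convex and continuously differentiable, and they vanish at the origin together with their gradients. The function $\varphi$ is positive definite. It is strictly convex, because every segment contains a subsegment on which some $\varphi_i$ is strictly convex.

*Part IV (Stage Cost):* Inequality (8) is an undiscounted form of the condition of Mitra and Sorger (1999), and we follow their idea of building a cost from supporting planes. Put $\Delta=\delta V-\varphi$ and
$$L(z)=\varphi(z)+\max_{x\in X}\Big[\Delta(\zeta(x))+\nabla\Delta(\zeta(x))^\top(z-\zeta(x))\Big].$$
The maximum is finite and convex in $z$. It is nonnegative, as the choice $x=0$ shows. By (8), we have $D_\Delta(\zeta(x'),\zeta(x))\ge0$, so at $z=\zeta(x')$ the maximum is attained by $x=x'$. Hence $L$ matches $\delta V$. It is strictly convex and positive definite, and Proposition 1 completes the proof. ∎

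## 5 Piecewise Quadratic Stage Costs

The cost in Theorem 1 involves infinitely many supporting planes. We now construct costs of the finite form (3).

**Assumption 2.** The set $X$ is a polytope, $\mu$ is PWA, $\mu(x)=Kx$ near the origin, and (6) holds.

By Lemma 1, $K$ is stabilizing. Throughout this section, $\ell$ is **any** positive definite quadratic cost with LQR gain $K$, and $P,H$ are as in (2). We fix $k\ge1$ such that $\mu(x)=Kx$ near $X_k$.

We use the fact that a scalar PWA function on a full-dimensional polytope is a finite maximum of finite minima of affine functions (Ovchinnikov, 2002). In particular, it extends to $\mathbb R^{n_x}$ as a difference of convex PWA functions.

### 5.1 Input Constraints

In the first construction, neither $x$ nor $u$ appears in any constraint.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Let $C\subseteq X$ be compact and convex, with $0\in C$. Let $\varphi(z)=\|(Gz-h)_+\|^2$ be such that $\varphi\circ\zeta$ vanishes near $C$. Then there are a ridge sum $v$ vanishing near $C$, a matrix $T$, and a polytope $\mathbb S$ with the origin in its interior, such that $\operatorname{dist}(Tz,\mathbb S)^2$ matches $\Delta(z)=v(x)-\varphi(z)$.*

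*Proof.* *Part I (A Network Without Offsets):* Define $r=(G\zeta-h)_+$ and $\bar r=(h-G\zeta)_+$ on $X$. By Lemma 2, choose $\sigma=\max_i\sigma_i$ with $\sigma<-1$ on $C$ and $\sigma>4$ wherever $r\ne0$. Let $\gamma$ bound the entries of $\bar r$ on $X$, and put
$$g_l=\max\{(G\zeta-h)_l,\ -\gamma(\sigma-1)_+\}.$$
Then $(g_l)_+=r_l$ on $X$. Moreover, $(-g_l)_+=\bar r_l$ where $\sigma\ge2$, and $g_l=0$ where $\sigma\le1$.

For small $\eta>0$, each $\eta g_l$ is a max-min combination of affine functions $a$ with $|a|\le1$ on $X$. Considering the cases $\sigma\le1$ and $\sigma\ge1$ gives
$$\eta g_l=(\sigma+\eta g_l)_+-\sigma_+\qquad\text{on }X. \tag{9}$$
Collect all the affine functions $\sigma_i+a$, $\sigma_i$ and $\sigma_i-3$ in a vector $Ex-b$. They are negative on $C$, so $b>0$. Put $y=(Ex-b)_+$ and $\bar y=(b-Ex)_+$.

The map $t\mapsto(\sigma+t)_+$ commutes with maxima and minima, and $(\sigma+a)_+=\max_i(\sigma_i+a)_+$. Thus (9) expresses $g_l$ through maxima, minima and linear combinations of the entries of $y$. Use the identities $\max\{a,a'\}=a+(a'-a)_+$ and $\min\{a,a'\}=a-(a-a')_+$. They give a finite recursion
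$$w_j=\big(\lambda_j(y,w_1,\dots,w_{j-1})\big)_+,\qquad j=1,\dots,q,$$
with **linear** functions $\lambda_j$, in which each $l$ has its own index $j$ with $\lambda_j=g_l$ on $X$. The entries of $r$ are therefore among the coordinates of $\omega=(y,w)$. On $X$, the functions $\bar w_j=w_j-\lambda_j$ satisfy $\bar w_j\ge0$ and $w_j\bar w_j=0$.

*Part II (A Positive Definite Form):* Regard $\omega$ as a free vector, with $r$ denoting the coordinates just identified, and define the quadratic form
$$\omega^\top\Lambda\omega=c\|y\|^2-\|r\|^2+\sum_{j=1}^q\theta_jw_j\big(w_j-\lambda_j(\omega)\big). \tag{10}$$
The last terms are the complementarity expressions familiar from the analysis of ReLU networks (Fazlyab et al., 2022).

On the subspace $y=0$, $w_1=\dots=w_{j-1}=0$, the summands with index below $j$ vanish and the $j$th equals $\theta_jw_j^2$. By Schur complements, we can choose $\theta_q,\dots,\theta_1\ge2$, in this order, so that (10) is positive definite on each of these subspaces. Then $\Lambda\succ0$ for all large $c$.

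Set $v(x)=c\|y(x)\|^2$, which vanishes near $C$. For $x\in X$, complementarity gives $\Delta(\zeta(x))=\omega(x)^\top\Lambda\omega(x)$. Also,
$$\tfrac12\nabla\Delta(\zeta(x))=(cE^\top y(x),0)-G^\top r(x)=\Gamma\omega(x)$$
for a constant matrix $\Gamma$. Define
$$\nu(x)=\Lambda^{1/2}\omega(x),\qquad T=\Lambda^{-1/2}\Gamma^\top,\qquad\pi(x)=T\zeta(x)-\nu(x).$$
Then
$$\Delta(\zeta(x))=\|\nu(x)\|^2,\qquad\nabla\Delta(\zeta(x))=2T^\top\nu(x). \tag{11}$$

*Part III (Projection Inequality):* Let unprimed and primed quantities be evaluated at $x$ and $x'$ in $X$. By (11),
$$2\nu^\top(\pi'-\pi)=\|\nu'-\nu\|^2-D_\Delta(\zeta',\zeta).$$
Direct expansion gives
$$\begin{aligned}
D_\Delta(\zeta',\zeta)&=c\|y'-y\|^2-\|r'-r\|^2+2c\,y^\top\bar y'-2r^\top\bar r',\\
\|\nu'-\nu\|^2&=c\|y'-y\|^2-\|r'-r\|^2-\sum_j\theta_j(w_j\bar w_j'+w_j'\bar w_j).
\end{aligned}$$
Since $\theta_j\ge2$, it follows that
$$\nu^\top(\pi'-\pi)\le r^\top\bar r'-c\,y^\top\bar y'-w^\top\bar w'. \tag{12}$$

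Take $c\ge\max_{x,x'}r^\top\bar r'$. The right-hand side of (12) is then nonpositive in each of the following cases.

- If $r=0$, this is immediate.
- If $\sigma(x')\ge2$, every term of $r^\top\bar r'$ occurs in $w^\top\bar w'$.
- If $r\ne0$ and $\sigma(x')<2$, choose $i$ with $\sigma_i(x)>4$. The entry $\sigma_i-3$ shows that $y^\top\bar y'\ge1$.

*Part IV (The Polytope):* Another expansion gives $\nu^\top\pi=c\,b^\top y-h^\top r$. The function $r$ is bounded, and $\|y\|\ge1$ wherever $r\ne0$. Hence $\nu^\top\pi\ge\frac c2b^\top y$ on $X$ if $c$ is large enough. Fix $c$ satisfying all of the above requirements. As $b>0$ and $\|\nu\|^2\le c\|y\|^2$, there is an $\epsilon>0$ with $\nu^\top\pi\ge\epsilon\|\nu\|$ on $X$.

Let $\mathbb S$ be the convex hull of $\pi(X)$ and a cube that is centered at the origin and contained in the $\epsilon$-ball. This is a polytope, since $\pi$ is PWA. We have shown that $\nu(x)^\top(s-\pi(x))\le0$ for all $s\in\mathbb S$. Therefore $\pi(x)$ is the projection of $T\zeta(x)$ onto $\mathbb S$. At $\zeta(x)$, the function $\operatorname{dist}(Tz,\mathbb S)^2$ thus has value $\|\nu(x)\|^2$ and gradient $2T^\top\nu(x)$. The claim follows from (11). ∎

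**Theorem 2.** *Let Assumptions 1 and 2 hold. There are a matrix $T$ and a polytope $\mathbb S$, with the origin in its interior, such that $\mu$ is the unique optimal law on $X$ for*
$$\min_{x,u,s}\ \sum_{t=0}^\infty\Big(\ell(z_t)+\|s_t-Tz_t\|^2\Big)\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t,\quad s_t\in\mathbb S. \tag{13}$$
*On $X$, the optimal value is $V(x)=\|x\|_P^2+v(x)$, where $v$ is a ridge sum that vanishes near the origin. With $V$ as terminal cost, every finite horizon gives the same law on $X$.*

*Proof.* The function $\|u-Kx\|_H^2$ is a ridge sum, because $a^2=a_+^2+(-a)_+^2$. Apply Lemma 3 to it with $C=X_k$, obtaining $(v_k,T_k,\mathbb S_k)$. For $j=k-1,\dots,1$, apply Lemma 3 to $v_{j+1}(Ax+Bu)$ with $C=X_j$, obtaining $(v_j,T_j,\mathbb S_j)$. This is permitted by (5).

Stack the matrices $T_j$ into $T$, and put $\mathbb S=\prod_j\mathbb S_j$ and $v=\sum_jv_j$. The function $v_1(Ax+Bu)$ and its gradient vanish on $\zeta(X)$. Summing the matching relations and using (2), we find that
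$$L(z)=\ell(z)+\operatorname{dist}(Tz,\mathbb S)^2$$
matches $\delta V$. Proposition 1 gives all claims. ∎

The stage cost in (13) is a positive definite quadratic form in $(x,u,s)$. Hence (13) belongs to the problem class of Mulagaleti et al. (2026, Eq. (1)), with input $(u,s)$ and no state constraints.

### 5.2 One Slack Variable

The second construction allows mixed constraints. It needs only a scalar auxiliary input and the LQR terminal cost.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There are a matrix $G$ and a vector $h>0$ with the following property. For every horizon $N\in\{1,2,\dots,\infty\}$ and every $x_0\in X$, the closed-loop inputs of $\mu$ are the unique optimal inputs of*
$$\min_{x,u,s}\ \sum_{t=0}^{N-1}\big(\ell(z_t)+s_t^2\big)+\|x_N\|_P^2\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t,\quad Gz_t\le h+s_t\mathbf 1, \tag{14}$$
*where $s_t\in\mathbb R$ and the terminal term is omitted for $N=\infty$.*

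*Proof.* *Part I (Bellman Residuals):* Let $g(z)\ge0$ be globally Lipschitz, and let $g\circ\zeta$ vanish near $X_j$ for some $1\le j\le k$. With $\hat x$ denoting the projection of $x$ onto $X$, put
$$J_N^g(x)=\sum_{t<N}g(\zeta(f^t(\hat x))),\qquad\mathcal R_N^g(x,u)=g(x,u)+J_{N-1}^g(Ax+Bu)-J_N^g(x).$$
By (5), only the terms with $t<j$ can be nonzero. Hence the $J_N^g$ have a common Lipschitz constant, and they vanish on a common neighborhood of $X_j$. For $x\in X$ and $N\ge1$,
$$\mathcal R_N^g(x,u)=\big[g(x,u)-g(\zeta(x))\big]+\big[J_{N-1}^g(Ax+Bu)-J_{N-1}^g(f(x))\big]. \tag{15}$$

*Part II (Polyhedral Penalties):* As in Hempel et al. (2015), write each component of $\mu$ as a difference $p_i-q_i$ of convex PWA functions on $\mathbb R^{n_x}$. Let $d$ be $\sum_i(p_i+q_i)$ plus a constant that makes $d\ge0$ on $X$. With $e(x,u)=\|u-\mu(x)\|_\infty$, the function $e+d$ is convex and PWA.

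Let $\chi(z)$ be the minimum of $\|u-Kx\|_H^2$ and the constant $\max_{x'\in X}\|\mu(x')-Kx'\|_H^2$. This function is globally Lipschitz. Choose a relatively open set $O_k\supseteq X_k$ on which all $J_N^\chi$ vanish.

For $j=k,\dots,1$, proceed as follows. By Lemma 2, choose a convex PWA function $\sigma^j$ with $d+\sigma^j<0$ on $X_j$ and $\sigma^j>1$ on $X\setminus O_j$. Put
$$\psi_j(x,u)=\big(e(x,u)+d(x)+\sigma^j(x)\big)_+.$$
Then choose a relatively open set $O_{j-1}\supseteq X_{j-1}$ on which all $J_N^{\psi_j}\circ f$ vanish. In particular, $O_0=X$.

Let $I_j$ equal one on $X\setminus O_j$ and zero on $O_j$. For $g=\psi_j$, the first bracket in (15) is nonnegative, and it equals $e$ outside $O_j$. The second bracket is nonnegative on $O_{j-1}$. Thus there are constants $\gamma_j$, independent of $N$, such that for $x\in X$ and all $u$,
$$\mathcal R_N^\chi\ge-\gamma_{k+1}I_ke,\qquad\mathcal R_N^{\psi_j}\ge(I_j-\gamma_jI_{j-1})e. \tag{16}$$

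Choose $c_k\ge\max\{1,\gamma_{k+1}\}$ and
$$c_{j-1}\ge c_j\max\Big\{1,\ \gamma_j,\ \max_X\psi_j\circ\zeta\Big\},\qquad j=k,\dots,2.$$
Let $\psi_0(x)\ge0$ be the largest violation of the inequalities that define $X$, and set
$$\psi=c_0\psi_0+\sum_{j=1}^kc_j\psi_j. \tag{17}$$
By (16) and $I_0=0$,
$$\mathcal R_N^\psi\ge0\quad\text{and}\quad\mathcal R_N^{\psi+\chi}\ge0\qquad\text{for all }N\ge1, \tag{18}$$
whenever $x\in X$.

For $c_0=0$, these residuals are Lipschitz in $x$, uniformly in $u$ and $N$. The term $c_0\psi_0$ does not change any $J_N$, and $\psi_0$ dominates a positive multiple of $\operatorname{dist}(x,X)$. Therefore (18) holds for all $(x,u)$ if $c_0$ is large.

The choice of the weights also gives $c_j\psi_j(\zeta(f(x)))\le c_{j-1}\psi_{j-1}(\zeta(x))$ on $X$ for $j\ge2$, while $\psi_1(\zeta(f(x)))=0$. Consequently, for $x\in X$,
$$\psi(\zeta(f(x)))\le\psi(\zeta(x)),\qquad\text{and}\qquad\psi(\zeta(x))\ge1\ \text{ if }\ \mu(x)\ne Kx. \tag{19}$$

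*Part III (Soft Constraint):* The function $\psi$ is convex, PWA and nonnegative, and it vanishes near the origin. Each of its nonzero affine pieces is therefore negative at the origin. Hence $\psi(z)=\max_i(G_iz-h_i)_+$ with $h>0$. After minimizing over $s$ and using (2), the objective of (14) for finite $N$ becomes
$$\|x_0\|_P^2+\mathcal E+\sum_{t<N}a_t^2,\qquad\mathcal E=\sum_{t<N}\|u_t-Kx_t\|_H^2,\qquad a_t=\psi(z_t).$$

*Part IV (Summation by Parts):* Mark closed-loop quantities by a star, and put $b_m=\sum_{t<m}(a_t-a_t^\star)$. Let $\tau\in\{0,\dots,N\}$ be the smallest index such that $u_t^\star=Kx_t^\star$ for $\tau\le t<N$. Telescoping the two inequalities in (18) gives
$$b_m\ge0\quad(0\le m\le N),\qquad b_m\ge\mathcal E^\star-\mathcal E\quad(\tau\le m\le N).$$
By (19), the sequence $a_t^\star$ is nonincreasing. With the convention $a_N^\star=0$, the classical majorization argument gives
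$$\sum_{t<N}\big(a_t^2-(a_t^\star)^2\big)\ge2\sum_{t<N}a_t^\star(a_t-a_t^\star)=2\sum_{m=1}^N(a_{m-1}^\star-a_m^\star)\,b_m\ge0.$$
If $\tau=0$, then $\mathcal E^\star=0$ and optimality follows. Otherwise $a_{\tau-1}^\star\ge1$ by (19). The terms with $m\ge\tau$ then contribute at least $2(\mathcal E^\star-\mathcal E)_+$, and optimality follows again.

Trajectories of finite infinite-horizon cost converge to the origin, so the case $N=\infty$ follows by taking limits. Uniqueness follows from the strict convexity of $\ell$. ∎

## 6 Complete Formulation

We can now describe all constrained LQR laws on invariant polytopes.

**Theorem 4.** *Let Assumption 1 hold, and let $X$ be a polytope. The following statements are equivalent.*

1. *The law $\mu$ is a constrained LQR law with some number of auxiliary inputs.*
2. *The law $\mu$ is PWA, is linear near the origin, and has a convex Lyapunov function.*
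3. *The law $\mu$ is a constrained LQR law whose only constraint confines the auxiliary inputs to a polytope.*
4. *The law $\mu$ is a constrained LQR law with one auxiliary input.*

*Proof.* By Lemma 1, statement 2 implies Assumption 2. Theorems 2 and 3 then give statements 3 and 4, each of which implies statement 1.

Suppose that statement 1 holds. The cost (3) is admissible, so Lemma 1 gives a convex Lyapunov function. The remaining argument is classical (Chmielewski and Manousiouthakis, 1996; Scokaert and Rawlings, 1998). The plant is stabilizable, since all states near the origin can be steered to it. The unconstrained LQR is feasible, and hence optimal, on a small invariant ellipsoid. Because $V_\infty$ is bounded on $X$, all optimal trajectories lie in the interior of this ellipsoid after a common number $N$ of steps.

These trajectories are therefore local, and thus global, minimizers of the strictly convex horizon-$N$ QP with the Riccati terminal cost. The minimizer of such a QP is PWA in $x_0$ (Bemporad et al., 2002). ∎

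**Corollary 1.** *Consider an MPC scheme with horizon $N\ge1$, a positive definite quadratic cost $\ell$ with Riccati solution $(P,K)$, and polytopic constraint sets $\mathbb X,\mathbb U$ with the origin in their interiors. Let the terminal cost $m\ge0$ be the value function of a jointly convex parametric QP, equal to $\|x\|_P^2$ near the origin. Suppose that $\operatorname{dom}m\subseteq\mathbb X$ and*
$$\min_{u\in\mathbb U}\ \ell(x,u)+m(Ax+Bu)\le m(x)\qquad\text{for all }x\in\operatorname{dom}m.$$
*Then, on its whole admissible region, the MPC law is the infinite-horizon optimal law for the same constraints and a cost $\ell+\psi^2$. Here $\psi\ge0$ is convex and PWA, and it vanishes near the origin.*

*Proof.* The admissible region $X\subseteq\mathbb X$ is a polytope. The usual shift argument shows that it is invariant and that the MPC value is a convex Lyapunov function. The optimal inputs are unique, and the KKT conditions describe the graph of the law as a finite union of polyhedra. Thus the law is PWA. For small states, the LQR sequence is a feasible local minimizer, so the law equals $Kx$ there. Apply Lemma 1 and Theorem 3. Adding constraints that the optimal trajectories already satisfy does not change the solution. ∎

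For positive definite weights and polytopic constraints, the corollary covers the scheme of Mulagaleti et al. (2026) under the conditions of their Theorem 1, whenever their set $\widehat{\mathbb T}_{\sf LQR}$ is a neighborhood of the origin. It makes no claim about suboptimality with respect to $\ell$ itself.

**Corollary 2.** *Let $L$ be a cost supplied by Theorem 1(4), 2 or 3, after minimizing over any auxiliary inputs. Add to (1) a constraint $z_t\in\mathbb Y$, where $\mathbb Y$ is closed and convex with the origin in its interior. The resulting optimal law is asymptotically stabilizing on the set of all states that can be steered asymptotically to the origin within $\mathbb Y$. It equals $\mu$ at every $x\in X$ whose trajectory under $\mu$ satisfies the new constraint.*

*Proof.* The last claim holds because the unique solution without the new constraint remains feasible. By Lemma 1, this applies near the origin, which gives stability. Every state in the stated set can reach this neighborhood, and hence has finite cost. A minimizer exists by coercivity, a diagonal subsequence argument and Fatou's lemma. It is unique by strict convexity, and its tails are optimal. Since its cost is finite, it converges to the origin. ∎

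### 6.1 Computational Complexity

The matrix $G$ in (14) can have very many rows, but it need not be formed. Moreover, the proof of Theorem 3 uses only (5) and the fact that $\mu(x)=Kx$ near $X_k$. Any polytopic tube $X=X_0\supseteq\dots\supseteq X_k$ with these properties can replace the hull iteration.

**Proposition 2.** *In the setting of Theorem 3, let $\mu$ be given by a feedforward ReLU network with $n_r$ neurons, and let $X_j$ be described by $\mathsf f_j$ inequalities. The soft constraint in (14) can be implemented with $n_r+k+2$ additional cost-free variables and*
$$2n_r+2n_u+k+2+\sum_{j=0}^k\mathsf f_j$$
*linear inequalities per stage.*

*Proof.* We use the standard convex splitting of a ReLU network (Zhang et al., 2018). If the input of neuron $i$ is $g_i^+-g_i^-$, its output is $m_i-g_i^-$, where $m_i=\max\{g_i^+,g_i^-\}$. By induction, each $g_i^\pm$ can be taken to be affine in $x$ plus a nonnegative combination of $m_1,\dots,m_{i-1}$. The functions $p_l,q_l$ in the proof of Theorem 3, and therefore $d\pm\mu_l$, can be taken of the same form in $m_1,\dots,m_{n_r}$.

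Scaling and shifting the inequalities of $X_j$ gives a valid $\sigma^j$ with $\mathsf f_j$ pieces. Now treat the $m_i$ as variables, introduce $\xi,\xi_0,\dots,\xi_k$, and impose
$$m_i\ge g_i^\pm,\qquad\xi\ge\pm u_l+(d\mp\mu_l),\qquad\xi_0\ge\psi_0(x),$$
$$\xi_j\ge\big(\xi+\sigma^j(x)\big)_+\quad(1\le j\le k),\qquad s\ge\sum_{j=0}^kc_j\xi_j.$$
Every right-hand side is nondecreasing in the preceding additional variables. The system is therefore feasible exactly when $s\ge\psi(z)$. Counting its rows gives the result. ∎

The number of variables and constraints per stage is thus linear in the sizes of the network and the tube, even if $\mu$ has exponentially many affine pieces. Finding a small tube is a separate problem. No size bound is claimed for the polytope in Theorem 2.

## 7 Case Studies

The following examples use the scalar plant $x^+=u$. In each of them, $|x|$ is a convex Lyapunov function. Put
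$$J(a,b)=V_\infty(a)+V_\infty(b)-2V_\infty\big(\tfrac{a+b}2\big).$$
If $\mu$ is optimal for an admissible cost, averaging the first inputs from $a$ and $b$ gives
$$J(a,b)\ge J(\mu(a),\mu(b))+L(\zeta(a))+L(\zeta(b))-2L\big(\tfrac{\zeta(a)+\zeta(b)}2\big)\ge J(\mu(a),\mu(b)). \tag{20}$$

### 7.1 A continuous law that is not optimal

Let $\kappa$ be the Cantor function and $X=[-6,6]$. Define $\mu=0$ on $[-6,1]$, and
$$\mu(x)=\kappa(x-2)-\tfrac12\ \text{ on }[2,3],\qquad\mu(x)=\kappa(x-4)-\tfrac16\ \text{ on }[4,5].$$
Interpolate affinely in the gaps and keep $\mu$ constant on $[5,6]$. This law is Hölder continuous and deadbeat in two steps.

Suppose that it is optimal for an admissible cost, and let $\rho$ be the nonnegative measure $V_\infty''$ on $(-6,6)$. For $a<b$ in this interval,
$$J(a,b)=\int\big(\min\{t-a,\,b-t\}\big)_+\,d\rho(t).$$
Sum (20) over the intervals of length $3^{-j}$ in the construction of both Cantor sets. The left-hand sides add up to at most $3^{-j}\rho([2,5])$.

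The images of these intervals form two grids of spacing $2^{-j}$, shifted by $1/3$, and both cover $I=[-\frac16,\frac12]$. The distances from any point to the two grids add up to at least $2^{-j}/3$. Hence
$$3^{-j}\rho([2,5])\ge\tfrac13\,2^{-j}\rho(I)\qquad\text{for all }j.$$
Thus $\rho(I)=0$ and $V_\infty$ is affine near the origin, contradicting its positive definiteness. In contrast to the static result of Baes et al. (2008), continuity is not enough in Theorem 1.

### 7.2 A law that needs an auxiliary input

The law $\mu(x)=(\frac12-|x-2|)_+$ on $X=[-3,3]$ satisfies statement 2 of Theorem 4. Suppose that it is a constrained LQR law with $n_s=0$. Its local gain is zero, which forces the cross weight $S$ to vanish. The input $u=0$ is then optimal exactly when $(x,0)\in\mathcal Z$. The zero set of $\mu$ would be an interval, which it is not. Hence the single auxiliary input in Theorem 4 cannot be dropped.

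### 7.3 A law that needs large costs

Let $X=[-1,k+1]$ and $\mu=0$ on $[-1,1]$. For $j=1,\dots,k$, put $\mu(j+t)=j-1+2t$ for $0\le t\le\frac14$, and interpolate affinely up to $\mu(j+1)=j$. Suppose that $\mu$ is optimal for an admissible $L$ such that $L-x^2-u^2$ is convex. The costs of Theorems 2 and 3 with $\ell=x^2+u^2$ are of this kind.

The states $a=k$ and $b=k+2^{-k-1}$ move to $0$ and $\frac12$ in $k$ steps. By (20), we have $J(a,b)\ge J(0,\frac12)\ge\frac18$. On the other hand, $V_\infty$ is convex and nondecreasing on $[0,k+1]$, so
$$J(a,b)\le V_\infty(b)-V_\infty(a)\le2^{-k-1}V_\infty(k+1).$$
Thus $V_\infty(k+1)\ge2^{k-2}$, although $\mu$ has only $2k+1$ pieces and this trajectory reaches the origin in $k+1$ steps. In the worst case, no construction can avoid costs that grow exponentially with the length of the tube.

## 8 Conclusions

For Lipschitz laws of a linear plant on a compact, convex, invariant neighborhood of the origin, the absence of a convex Lyapunov function is the only obstruction to convex infinite-horizon optimality. On a polytope, every PWA law that has such a function and is linear near the origin is a constrained LQR law, with input constraints alone or with one slack variable. The constructed costs couple states and inputs, so they do not imply Kalman's robustness margins, and they can be ill-conditioned. Computing the best-conditioned matching cost and treating uncertain plants remain open.
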